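# Decision trees and their sums can be learned as forests in polynomial time with queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that PAC learns sums of decision trees with queries, under every distribution, and whose hypothesis is again a sum of decision trees. The trees may have any depth and may split real-valued features at thresholds. A query returns the exact value of the sum. If the target has $s$ leaves in total, the hypothesis has $O(s^{1+\eta})$ trees for any fixed $\eta>0$, which is nearly optimal. It can also be written with $O(s^{1.71})$ weighted rules. In contrast, Koch, Strassle, and Tan (2023) proved that properly learning a single tree with queries is NP-hard.

The algorithm puts their notion of *hardness distillation* to constructive use. We show that a normalized count of the corners of a function determines its rule complexity up to a fixed power. We then show that a large corner count is witnessed by a small, efficiently computable set of inputs.

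Our hypotheses use negative weights, and this is necessary. Unless W[1] has randomized fixed-parameter algorithms, no query algorithm learns decision trees by nonnegative forests, or by DNFs, in time polynomial in the dimension, the target size, and the inverse error.

## 1 Introduction

A *forest*, in this paper, is a sum of decision trees. Regression forests and the scores of boosted trees have this form. So do rule ensembles [FP08], in which each tree is a single *rule*: a conjunction of threshold conditions, multiplied by a weight. We study the task of recovering such a representation from random examples and queries.

For a single tree the task is intractable. Koch, Strassle, and Tan [KST23a] showed that it is NP-hard for a query learner to output a tree as small as the target, and later that any constant factor of slack does not help [KST24]. They conjectured that quasipolynomial time is needed to output a tree of any size. They also asked for efficient algorithms that avoid their lower bound on as wide a class of distributions as possible.

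**This work.** We show that no assumption on the distribution is needed if the learner may add trees together. The target may itself be a forest.

> **Theorem 1.** For every constant $\eta>0$ there is a randomized algorithm with the following guarantee. Let $f:\mathbb R^n\to\mathbb Q$ be a forest with at most $s$ leaves in total and $L$-bit leaf labels, and let $\mathcal D$ be any distribution. Given $s$, $\varepsilon$, queries to the values of $f$, and random examples from $\mathcal D$, the algorithm runs in time $\mathrm{poly}(n,s,L,1/\varepsilon)$ and w.h.p. outputs a forest $h$ of $O(s^{1+\eta})$ trees with
> $$\Pr_{\boldsymbol x\sim\mathcal D}[h(\boldsymbol x)\ne f(\boldsymbol x)]\le\varepsilon .$$
> It also writes $h$ as a sum of $O(s^{\alpha})$ rules, where $\alpha=\log_{3/2}2<1.71$.

The degree of the polynomial depends on $\eta$. The numbers of trees and rules do not depend on $n$, $\varepsilon$, or the depth. If $\mathcal D$ is supported on $\{0,1\}^n$, then every query lies in $\{0,1\}^n$, so the theorem covers the setting of [KST23a].

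A Boolean tree is the sum of its accepting leaves, so it has a small representation with no cancellation. Our second result says that such a representation cannot be found efficiently.

> **Theorem 2.** Suppose an algorithm PAC learns $s$-leaf Boolean decision trees over $\{0,1\}^n$ with queries, under every distribution, in time $\mathrm{poly}(n,s,1/\varepsilon)$. Suppose its hypothesis is a DNF, or a forest with nonnegative leaves, of any size. Then every problem in W[1] has a randomized fixed-parameter algorithm.

### 1.1 Background and Context

**Learning with tree hypotheses.** Ehrenfeucht and Haussler [EH89] learn a tree by a tree in time $n^{O(\log s)}$. Under the uniform distribution, with queries and constant error, Blanc, Lange, Qiao, and Tan [BLQT22] achieve time $\mathrm{poly}(n)\cdot s^{O(\log\log s)}$.

**Learning with other hypotheses.** Polynomial-time query learners output depth-3 formulas [Bsh93] or, under the uniform distribution, sparse Fourier expansions [KM93]. Two further results are closest to ours.

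- Schapire and Sellie [SS93] properly learn sparse multilinear polynomials. This gives forest hypotheses for trees of *logarithmic depth* over Boolean features. A leaf at depth $d$ can expand into $2^d$ monomials.
- Beimel, Bergadano, Bshouty, Kushilevitz, and Varricchio [BBBKV00] (see also [BK98]) handle unbounded depth and large alphabets. Their hypothesis is a *multiplicity automaton*, an iterated matrix product.

Forests were therefore known to be efficiently predictable, and the content of Theorem 1 is the form and size of its hypothesis. We know of no published polynomial-time, distribution-free algorithm that outputs a forest for targets of unbounded depth.

### 1.2 Other related work

**Sums of rectangles.** Karloff, Korn, Makarychev, and Rabani [KKMR11] studied how to write a matrix as a sum of few weighted rectangles. They proved NP-hardness already in dimension one, and gave a 2.56-approximation in dimension two by counting corners. We use their corners. In dimension $n$ the direct counting argument loses a factor of $2^n$.

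For Boolean features and arithmetic modulo 2, the same array of differences is known in switching theory as the extended truth vector. The expansions of Section 5.2 are known there as pseudo-Kronecker expansions [DDT78, Sas93].

**Lower bounds.** Superpolynomial lower bounds for learning trees by DNFs from *random examples* were obtained from parameterized set cover in [KST23b]. Theorem 2 starts from the same problem, but needs a target on which the reduction can answer queries.

### 1.3 Technical remarks about Theorem 1

**The number of trees is nearly optimal.** The function $\sum_{i\le k}2^ix_i$ on $\{0,1\}^k$ is a forest with $s=2k$ leaves. A hypothesis that is correct on half of the cube takes at least $2^{k-1}$ values. If its trees have $\mathrm{poly}(s)$ leaves each, there must be $\Omega(s/\log s)$ of them.

**Implications for minimization.** Given an explicit forest, we find an equivalent sum of at most $2\,\mathrm{opt}^{\alpha}$ rules, where $\mathrm{opt}$ is the least possible number (Theorem 3). This guarantee is independent of the dimension.

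**Implications for exact learning.** Over a finite grid, the algorithm identifies the target exactly from value queries and equivalence queries that are themselves small forests (Theorem 5).

## 2 Technical Overview

### 2.1 Why converting an automaton is not enough

One might first learn an automaton and then convert it into a forest. There are two obstacles.

First, no fixed basis makes all forests sparse. An interval is a difference of two half-lines, so expanding one rule can produce $2^n$ terms. The basis must be adapted to the function.

Second, the learned automaton agrees with the target only on most of $\mathcal D$. Its values elsewhere may rule out any small forest. When conversion fails, we know that it is wrong somewhere, but we must find such an input in an exponentially large domain.

### 2.2 Overview of our proof and techniques

#### 2.2.1 Counting corners

Work over the grid $[q]^n$. Take a discrete derivative of $h$ in every coordinate, count the nonzero entries, and divide by $2^n$. Call the result $\nu(h)$. A nonzero rule has $\nu=1$, so $\nu(h)$ is at most the number of rules in any representation of $h$. We prove a converse that does not depend on $n$.

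**Theorem 3 (Minimization).** *Fix $\eta>0$. Given $h:[q]^n\to\mathbb Q$ as a list of rules, a randomized polynomial-time algorithm w.h.p. writes $h$*

*(a) as a sum of at most $2\nu(h)^{\alpha}$ rules, and*

*(b) as a sum of at most $2\nu(h)^{1+\eta}$ trees.*

The proof eliminates one coordinate at a time. The differences of $h$ along a coordinate sum to zero, so one of them can be omitted. Omitting the most complex one gives (a). For (b), we also let several differences share a tree.

#### 2.2.2 Hardness distillation

In [KST23a], a *coreset* is a small set of inputs on which a function already has high complexity. It is related to the certificates of [HPRW96]. Koch, Strassle, and Tan construct coresets for their hard functions in order to prove a lower bound. We construct them for every explicit forest.

**Theorem 4 (Hardness distillation).** *Suppose $h:[q]^n\to\mathbb Q$ is given as a list of rules and $\nu(h)\ge s+1$. A randomized polynomial-time algorithm w.h.p. outputs a set $D\subseteq[q]^n$ such that no sum of at most $s$ rules agrees with $h$ on $D$.*

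Within one orthant, the number of corners is the rank of a matrix of function values. This matrix is small only if the orthant contains few corners. We choose a random orthant using successive weighted medians. Every potential corner lands in it with probability exactly $2^{-n}$, and almost all of the expected count comes from outcomes with polynomially many corners.

#### 2.2.3 From coresets to learning

We build an automaton one coordinate at a time and store the function at each state as a list of rules. If its corner count is small, Theorem 3 shortens the list. Otherwise, querying the target on the coreset exposes an error. Each error increases a sum of ranks that is at most $ns$.

## 3 Discussion and future work

The table summarizes distribution-free learning of an $s$-leaf Boolean tree with queries.

| Hypothesis | Complexity |
|---|---|
| One tree of size $O(s)$ | NP-hard [KST23a, KST24] |
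| DNF or nonnegative forest, any size | W[1]-hard at inverse-polynomial error (Theorem 2) |
| Signed forest of $O(s^{1+\eta})$ trees | Polynomial time (Theorem 1) |

Theorem 2 also applies to single-tree hypotheses, but it does not reach the quasipolynomial bound conjectured in [KST23a].

We have not optimized the running time, which is a polynomial of high degree. Improving $\alpha$ would require a measure other than $\nu$. Indeed, every function on $\{0,1\}^n$ has $\nu\le(3/2)^n$, while a generic one needs $2^n$ rules.

The weights in Theorem 1 have polynomially many bits, but we do not bound their magnitudes by a polynomial. We obtain an unweighted vote only with equivalence queries.

**Conjecture 1.** *Boolean decision trees are PAC learnable with queries, in polynomial time and under every distribution, by unweighted majority votes of decision trees.*

## 4 Preliminaries

**Trees and rules.** We write $[q]=\{1,\dots,q\}$. An internal node tests whether $x_i\le\theta$, and a leaf has a rational label. A *box* is a product of intervals $(l_i,u_i]$. Over $\mathbb R^n$ the endpoints may be infinite. Over $[q]^n$ they are integers with $0\le l_i<u_i\le q$. A *rule* is a rational multiple of the indicator of a box.

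A forest with $s$ leaves is a sum of at most $s$ rules. Conversely, a rule is computed by a tree with at most $2n$ internal nodes.

**Computation.** Running times count bit operations on labels and weights. Real coordinates are only compared and copied. "W.h.p." means with probability $1-\beta$ for any desired $\beta$, at the cost of a factor $\mathrm{polylog}(1/\beta)$. By a union bound, we may analyze an algorithm assuming that all of its randomized subroutines succeed.

**Generalization.** We use the following theorem of [BEHW89]. Fix a family of sets of VC dimension $d$. With probability $1-\beta$, a sample of size $O((d\log(1/\varepsilon)+\log(1/\beta))/\varepsilon)$ meets every member of the family whose probability exceeds $\varepsilon$.

**Hardness of set cover.** Chen and Lin [CL19, Theorem 4.1 of the arXiv version] proved the following, in the language of dominating sets. For every constant $C$, it is W[1]-hard, with parameter $k$, to distinguish set systems with a cover of size at most $k$ from those with no cover of size at most $Ck$.

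## 5 Corners and forest minimization

### 5.1 The corner count

Extend $f:[q]^n\to\mathbb Q$ by zero outside the grid. We call $t\in\{0,\dots,q\}$ a *cut*, and think of it as lying between the values $t$ and $t+1$. For a cut $t$ and a set of cuts $U$, define functions of the last $n-1$ coordinates by
$$f^t(y)=f(t+1,y)-f(t,y),\qquad f^U=\sum_{t\in U}f^t .$$
Taking differences at cuts $t=(t_1,\dots,t_n)$ in all coordinates leaves a number $\partial f(t)$.

**Definition 5.1 (Corners).** Let $C(f)=\{t\in\{0,\dots,q\}^n:\partial f(t)\neq0\}$ and $\nu(f)=|C(f)|/2^n$.

The corners of a box are the $2^n$ elements of $\prod_i\{l_i,u_i\}$, where its derivative is $\pm1$. Since $\partial$ is linear, $\nu$ is subadditive, and a sum of $s$ rules has $\nu\le s$. For $n\ge1$,
$$\sum_t\nu(f^t)=2\nu(f),\qquad\sum_tf^t=0. \tag{1}$$
The second identity gives $\nu(f^c)\le\sum_{t\ne c}\nu(f^t)$. By the first, $\nu(f^c)\le\nu(f)$ for every cut $c$. Induction on $n$ now shows that $\nu(f)\ge1$ whenever $f\ne0$.

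**Lemma 5.2 (Estimating $\nu$).** *Given $h$ as a list of rules, we can w.h.p. estimate $\nu(h)$ within a factor $1\pm\theta$, in time polynomial in the input length and $1/\theta$.*

*Proof.* We use the estimator of Karp, Luby, and Madras [KLM89]. Let the boxes be $B_1,\dots,B_R$. Choose $j\in[R]$ and a corner $t$ of $B_j$ uniformly. Output $R$ if $\partial h(t)\ne0$ and $B_j$ is the first box with corner $t$. Otherwise output $0$.

Every corner of $h$ is a corner of some $B_j$, so the mean is $\nu(h)$. If $h=0$ the output is always $0$. Otherwise the mean is at least $1$, and Hoeffding's inequality shows that averaging $O(R^2\theta^{-2}\log(1/\beta))$ trials suffices. ∎

### 5.2 Warmup: few rules

Fix a cut $c$, the *pivot*, and put $\chi_{t,c}(x)=\mathbf 1[t<x]-\mathbf 1[c<x]$. Up to sign, this is the indicator of the interval between $t$ and $c$. Telescoping and (1) give
$$f(x,y)=\sum_t\mathbf 1[t<x]\,f^t(y)=\sum_{t\ne c}\chi_{t,c}(x)\,f^t(y). \tag{2}$$
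Thus each rule for $f^t$, $t\neq c$, yields one rule for $f$.

We use the following inequality twice. If $r\ge1$, $y\in[2/3,1]$, and numbers $d_t\in[0,y]$ sum to $2-y$, then
$$\sum_t d_t^{\,r}\le y^r+(2-2y)^r. \tag{3}$$
It holds by convexity, because $(y,2-2y,0,\dots,0)$ majorizes $(d_t)$.

**Lemma 5.3.** *If $c$ maximizes $\nu(f^c)$, then $\sum_{t\ne c}\nu(f^t)^\alpha\le\nu(f)^\alpha$.*

*Proof.* Assume $f\ne0$. Put $d_t=\nu(f^t)/\nu(f)$ and $y=d_c\le1$. The other $d_t$ lie in $[0,y]$ and sum to $2-y$.

If $y\ge2/3$, apply (3). The function $y^\alpha+(2-2y)^\alpha$ is convex and equals $1$ at both $y=2/3$ and $y=1$.

If $y\le 2/3$, then $\sum_{t\ne c}d_t^\alpha\le y^{\alpha-1}(2-y)$. This expression increases on $[0,2/3]$ and equals $2(2/3)^\alpha=1$ at the right endpoint. ∎

By (2) and induction, every $f$ is a sum of at most $\nu(f)^\alpha$ rules.

### 5.3 Few trees

A *plan* consists of a pivot $c$ and a partition of the other cuts into *groups*. A group $U$ contributes $\sum_{t\in U}\chi_{t,c}(x)f^t(y)$ to (2). This contribution vanishes when $x$ lies below or above all the cuts of $U\cup\{c\}$. On each of the $|U|$ intervals between consecutive cuts of $U\cup\{c\}$, it is a function of $y$ alone. Call these $|U|$ functions the *pieces* of $U$.

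A singleton $\{t\}$ has the one piece $\pm f^t$. When $c=q$, the pieces of $U$ are the functions $f^{U'}$, where $U'$ ranges over the nonempty initial segments of $U$.

The pieces of a group occupy disjoint intervals, so they can share trees. A group therefore needs only as many trees as its most demanding piece.

**Lemma 5.4 (A good plan exists).** *For every $\eta\in(0,1]$ there are constants $m$ and $p$ with the following property. Let $f\ne0$. Let $H\subseteq\{0,\dots,q-1\}$ have size at most $m$ and contain every $t<q$ with $\nu(f^t)>4\nu(f)/m$. Consider the following plans:*

*(i) any pivot, with all groups singletons;*

*(ii) pivot $q$, with $H$ divided into at most two groups and all other groups singletons.*

*One of them satisfies*
$$\sum_U\ \max_{g\text{ piece of }U}\nu(g)^{1+\eta}\le\nu(f)^{1+\eta}
\quad\text{and}\quad
\sum_U\ \sum_{g\text{ piece of }U}\nu(g)^{p}\le\nu(f)^{p}. \tag{4}$$

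*Proof.* Let $\gamma=2^{-1-1/\eta}\le1/4$. Choose in turn $\delta\in(0,\gamma/4]$, an integer $m$, and $p\ge1+\eta$ so that
$$(1-\gamma/2)^\eta(1+4\delta)\le1-\delta,\qquad 2(4/m)^\eta\le\delta,\qquad m(1-\delta)^{p-1-\eta}\le1 .$$
Write $d(U)=\nu(f^U)/\nu(f)$ and $d_t=d(\{t\})$. Divide both inequalities in (4) by their right-hand sides.

*Case 1: the largest $d_c$ equals $y\ge1-\gamma$.* Use plan (i) with pivot $c$. By (3), the first sum is at most
$$y+(2-2y)(2\gamma)^\eta=1.$$
The second sum is no larger, since every $d_t\le1$.

From now on every $d_t<1-\gamma$, and we use plan (ii). The singletons outside $H$ have $d_t\le4/m\le1-\delta$. Together they contribute at most $2(4/m)^\eta\le\delta$ to the first sum. It suffices to group $H$ so that

- its groups contribute at most $1-\delta$ to the first sum, and
- each of their pieces has $d\le1-\delta$.

The first sum is then at most $1$. Each group has at most $m$ pieces, so the second sum is at most $m(1-\delta)^{p-1-\eta}\le1$.

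*Case 2: every initial segment $A$ of $H$ has $d(A)\le1-\delta$.* Make $H$ a single group.

*Case 3: some initial segment $A$ of $H$ has $d(A)>1-\delta$.* We form a weighted hypergraph on the cuts. For each $\varphi\in\{0,\dots,q\}^{n-1}$, include the edge $\{t:\varphi\in C(f^t)\}$ if it is nonempty, with weight $1/(2^{n-1}\nu(f))$.

Cut $t$ has weighted degree $d_t$, so the total degree is $2$. By (1), every edge has at least two vertices. Also $f^U=-f^{\overline U}$, so a corner of $f^U$ gives an edge that *crosses* $U$, meaning that it meets both $U$ and its complement. Hence $d(U)$ is at most the weight of the edges crossing $U$.

Call an edge *plain* if it has exactly two vertices and crosses $A$. The edges crossing $A$ have weight more than $1-\delta$. Removing two incidences from each of them leaves total degree less than $2\delta$, and every edge that is not plain retains an incidence. So the edges that are not plain have weight less than $2\delta$. The plain edges form a bipartite graph between $A$ and its complement, of total weight between $1-3\delta$ and $1$.

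Split $A$ into $A_1,A_2$ whose total plain degrees $a_1,a_2$ are both at most $1-\gamma$, as follows. If some vertex of $A$ has plain degree at least $\gamma$, take it alone as $A_1$. Otherwise add vertices to $A_1$ until $a_1$ first reaches $\gamma$, at which point $a_1<2\gamma$.

Assign each $t\in H\setminus A$ to whichever of $A_1,A_2$ it shares more plain weight with. Let $U_i$ consist of $A_i$ and the cuts assigned to it.

Since $A$ is an initial segment of $H$, an initial segment of $U_i$ is either a subset of $A_i$, or all of $A_i$ together with some assigned cuts. In the first case, the plain weight crossing it is at most $a_i$. In the second case, adding an assigned cut removes its edges to $A_i$ from the crossing and introduces its edges to $A_{3-i}$. This does not increase the weight. Thus every piece of $U_i$ has
$$d\le a_i+2\delta\le1-\gamma/2\le1-\delta .$$
As $a_1+a_2\le1$, the two groups contribute at most $(1-\gamma/2)^\eta(1+4\delta)\le1-\delta$. ∎

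### 5.4 Proof of Theorem 3

We begin with (b), and may assume $\eta\le1$. The algorithm is recursive. On the zero function, which Lemma 5.2 detects, it returns no trees. On a nonzero function of no variables, it returns one leaf.

**Choosing a plan.** On any other function $f$, use estimates $\tilde\nu$ with relative error $\theta\le1/10$, and set
$$H=\{t<q:\tilde\nu(f^t)\ge3\tilde\nu(f)/m\}.$$
This set contains every $t<q$ with $\nu(f^t)>4\nu(f)/m$. Each of its members has $\nu(f^t)\ge2\nu(f)/m$, so $|H|\le m$.

For each plan in Lemma 5.4, estimate the ratio of the left side to the right side in both parts of (4). Choose the plan that minimizes the larger estimate. Both of its true ratios are at most $\big(\frac{1+\theta}{1-\theta}\big)^{2p}$. Taking $\theta$ to be a small multiple of $1/(pn)$ makes this at most $2^{1/n}$, where $n$ is the original dimension.

**Assembling the trees.** Recurse on all pieces. For a group $U$, let $\tau$ be the largest number of trees returned for one of its pieces. For each $j\le\tau$, build a tree that first locates the current coordinate among the cuts of $U\cup\{c\}$. It then runs the $j$th tree of the corresponding piece, or outputs $0$ if there is none. By (2), these trees sum to $f$.

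By induction, a call on a function $f$ of $k$ variables returns at most $2^{k/n}\nu(f)^{1+\eta}$ trees, with at most $2^{k/n}\nu(f)^p$ nonzero leaves in total. The number of nodes is $O(mn)$ times the number of nonzero leaves.

**Runtime.** Suppose $h$ is given by $R$ rules. Each piece is again given by at most $R$ rules, obtained by deleting a coordinate and multiplying each weight by $0$ or $\pm1$. At most $2R$ cuts have a nonzero difference, so at most $2R+2^m$ plans need to be examined. At each depth of the recursion, the sum of $\nu^p$ over all calls is at most $2R^p$. Hence there are at most $2R^p$ nonzero calls at that depth.

For (a), run the same algorithm with only plans of type (i), replacing both exponents by $\alpha$ and using Lemma 5.3. Each resulting tree is a single rule, and its weight is $\pm\partial h(t)$ for some $t$. ∎

## 6 Hardness distillation and learning consequences

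### 6.1 Warmup: a single orthant

An *orthant* is a set $O=O_1\times\dots\times O_n$ in which each $O_i$ is either a *lower* set $\{0,\dots,a_i-1\}$ or an *upper* set $\{a_i,\dots,q\}$, for some $a_i\in[q]$.

For $r,t\in O$, write $r\preceq t$ if $r_i\le t_i$ in every lower coordinate and $r_i\ge t_i$ in every upper coordinate. Let $t\wedge t'$ be the meet in this order. Define $\pi(t)\in[q]^n$ by $\pi(t)_i=t_i+1$ in lower coordinates and $\pi(t)_i=t_i$ in upper coordinates.

The next lemma uses the classical factorization of meet matrices [Lin69]. Testing at pairwise meets also underlies [SS93].

**Lemma 6.1.** *Let $M=C(h)\cap O$ and $D_O=\{\pi(t\wedge t'):t,t'\in M\}$. If $f$ agrees with $h$ on $D_O$, then $|C(f)\cap O|\ge|M|$.*

*Proof.* Let $\sigma=(-1)^u$, where $u$ is the number of upper coordinates. Telescoping in each coordinate shows that, for every $g$ and every $t\in O$,
$$g(\pi(t))=\sigma\sum_{r\in O,\ r\preceq t}\partial g(r).$$
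The matrix $A_g=\big(g(\pi(t\wedge t'))\big)_{t,t'\in M}$ therefore satisfies
$$A_g=\sigma\sum_{r\in C(g)\cap O}\partial g(r)\,z_rz_r^{\top},\qquad\text{where } z_r=(\mathbf 1[r\preceq t])_{t\in M}.$$
In particular, $\operatorname{rank}A_f\le|C(f)\cap O|$.

The vectors $z_r$ for $r\in M$, listed in a linear extension of $\preceq$, form a triangular matrix with unit diagonal. So $\operatorname{rank}A_h=|M|$. Agreement on $D_O$ means that $A_f=A_h$. ∎

### 6.2 A random orthant with few corners

**Lemma 6.2.** *Given boxes $B_1,\dots,B_R$, we can sample an orthant $O$ in polynomial time so that:*

1. *every $t\in\{0,\dots,q\}^n$ lies in $O$ with probability exactly $2^{-n}$;*
2. *the count $W=\sum_j|C(B_j)\cap O|$ satisfies $\mathbb E[W^{4/3}]\le R^2$.*

*Proof.* Start with weights $w_j=1$ and process the coordinates in order. In coordinate $i$, let $B_j$ have cuts $l_j<u_j$. Let $a_i$ be a median of $u_1,\dots,u_R$ under the current weights, chosen arbitrarily if all weights vanish. Toss a fair coin to make $O_i$ the lower or the upper set at $a_i$. Then multiply each $w_j$ by $|\{l_j,u_j\}\cap O_i|$.

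At the end, $w_j=|C(B_j)\cap O|$. Whatever the earlier choices were, each cut belongs to $O_i$ with probability $1/2$. This proves the first claim.

For the second, consider one step. Let $W$ and $W'$ be the total weights before and after it. Call box $j$ *low* if $u_j<a_i$, *high* if $l_j\ge a_i$, and *split* otherwise. A high box has $u_j>a_i$. By the choice of the median, the low boxes and the high boxes each have total weight at most $W/2$.

The coin doubles the weights in one of these two classes and zeroes those in the other. Hence $\mathbb E[W']=W$, and $W'\le3W/2$ always.

Fix $j$. If box $j$ is split, its weight is unchanged, so $\mathbb E[W'(w_j')^{1/3}]=Ww_j^{1/3}$. Otherwise,
$$\mathbb E[W'(w_j')^{1/3}]\le\tfrac12\cdot\tfrac32\cdot2^{1/3}\cdot Ww_j^{1/3}\le Ww_j^{1/3}.$$
Initially $Ww_j^{1/3}=R$, so its expectation at the end is at most $R$. Sum over $j$ and use $\sum_jw_j^{1/3}\ge W^{1/3}$. ∎

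### 6.3 Proof of Theorem 4

Let $h$ be given by $R$ rules, and put $\Lambda=8R^6$. In one *trial*, sample $O$ by applying Lemma 6.2 to their boxes. If $W\le\Lambda$, list the corners of these boxes that lie in $O$, evaluate $\partial h$ on them to find $C(h)\cap O$, and add $D_O$ to $D$. A trial adds at most $\Lambda^2$ points.

Let $X=|C(h)\cap O|\cdot\mathbf 1[W\le\Lambda]$. Since $|C(h)\cap O|\le W$,
$$\mathbb E[X]\ \ge\ \nu(h)-\mathbb E\big[W\cdot\mathbf 1[W>\Lambda]\big]\ \ge\ \nu(h)-\frac{R^2}{\Lambda^{1/3}}\ \ge\ s+\tfrac12 .$$

Fix any tuple of $s$ boxes, and let $Y$ count their corners in $O$ with multiplicity. Then $\mathbb E[Y]=s$. As $X-Y\le\Lambda$, we have $\Pr[X>Y]\ge1/(2\Lambda)$. When $X>Y$, every linear combination $f$ of these $s$ boxes satisfies
$$|C(f)\cap O|\le Y<|C(h)\cap O|.$$
By Lemma 6.1, every such $f$ differs from $h$ on $D_O\subseteq D$.

There are at most $(q+1)^{2ns}$ tuples of boxes. After $\lceil 2\Lambda(2ns\ln(q+1)+\ln(1/\beta))\rceil$ independent trials, all of them are excluded with probability $1-\beta$. Since $s<\nu(h)\le R$, the running time is polynomial. ∎

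### 6.4 Learning consequence over a finite grid

Fix a target $f:[q]^n\to\mathbb Q$ that is a sum of at most $s$ rules with $L$-bit weights. For $X\subseteq[q]^n$ and $0\le i<n$, define
$$V_i(X)=\operatorname{span}\{f(x_{\le i},\cdot):x\in X\},\qquad \rho(X)=\sum_{i=0}^{n-1}\dim V_i(X).$$
Each $f(x_{\le i},\cdot)$ is a combination of the same $s$ boxes in the last $n-i$ coordinates. Thus $\dim V_i(X)\le s$ and $\rho(X)\le ns$. This potential and the linear algebra below follow [BBBKV00].

**Lemma 6.3.** *Given $X$ and queries to $f$, in time $\mathrm{poly}(n,q,s,L,|X|)$ we can w.h.p. find one of the following:*

- *a point whose addition to $X$ increases $\rho$;*
- *a sum $h$ of at most $S=2(s+2)^\alpha$ rules that has $\nu(h)\le s+2$ and agrees with $f$ on $X$.*

*In the second case, adding any point where $h\ne f$ increases $\rho$.*

*Proof.* **The automaton.** Let $Y_n$ contain only the empty string. For $i=n-1,\dots,0$, query the matrix with rows $x\in X$, columns $(v,y)\in[q]\times Y_{i+1}$, and entries $f(x_{\le i},v,y)$. Let $Y_i\subseteq[q]\times Y_{i+1}$ index a basis of its columns, so that $|Y_i|\le s$. Expressing each column in this basis gives coefficients $\lambda$ with
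$$g(v,y)=\sum_{y'\in Y_i}\lambda_{v,y,y'}\,g(y')\qquad\text{for all }g\in V_i(X). \tag{5}$$

For $y\in Y_i$, define $h_{i,y}:[q]^i\to\mathbb Q$ by
$$h_{0,y}=f(y),\qquad h_{i+1,y}(z,v)=\sum_{y'\in Y_i}\lambda_{v,y,y'}\,h_{i,y'}(z). \tag{6}$$
Let $h$ be the single function at level $n$.

Suppose $z\in[q]^i$ satisfies $f(z_{\le k},\cdot)\in V_k(X)$ for every $k<i$. We claim that $h_{i,y}(z)=f(z,y)$ for all $y\in Y_i$. This is immediate for $i=0$. For the inductive step, substitute the induction hypothesis into (6) and apply (5) to $g=f(z,\cdot)$.

It follows that $h$ agrees with $f$ on $X$. It also follows that whenever $h_{i,y}(z)\neq f(z,y)$, adding $(z,y)$ to $X$ increases $\rho$.

**Converting to rules.** Suppose every function at level $i$ is stored as at most $S$ rules, as is true for $i=0$. Treating each value of $v$ separately, (6) gives a list of at most $qsS$ rules for $h_{i+1,y}$. Estimate $\nu(h_{i+1,y})$ to within an additive $1/2$ using Lemma 5.2.

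- If the estimate is at most $s+3/2$, then $\nu\le s+2$. Theorem 3(a) shortens the list to at most $S$ rules.
- Otherwise $\nu>s+1$, and we compute the coreset $D$ of Theorem 4. The function $z\mapsto f(z,y)$ is a sum of at most $s$ rules. Querying it on $D$ therefore finds a disagreement with $h_{i+1,y}$, and we return the point $(z,y)$.

If the second case never occurs, we reach level $n$ and return $h$.

**Bit lengths.** The values of $f$ have a common denominator, and both it and the numerators have $O(sL)$ bits. By Cramer's rule, the coefficients at one level are ratios of minors of order at most $s$, again with a common denominator. So the values of each $h_{i,y}$ have a common denominator and numerators of $\mathrm{poly}(n,s,L)$ bits. Every stored weight is $\pm\partial h_{i,y}(t)$, a signed sum of at most $2^n$ such values. It too has polynomial bit length. ∎

An *equivalence query* submits a hypothesis and receives either confirmation that it equals $f$ or a point where it differs.

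**Theorem 5 (Exact learning).** *Sums of $s$ rules over $[q]^n$ with $L$-bit weights can be identified w.h.p. in time $\mathrm{poly}(n,q,s,L)$, using value queries and at most $ns+1$ equivalence queries. Each hypothesis is a sum of at most $2(s+2)^\alpha$ rules. If the target is a $\{0,1\}$-valued tree with $s$ leaves, the output can also be written as an unweighted majority vote of $O(s^{1+\alpha})$ trees.*

*Proof.* Start from $X=\varnothing$ and apply Lemma 6.3 repeatedly. Add each returned point to $X$. Submit each returned hypothesis, and add the counterexample if there is one. Every round but the last increases $\rho$.

For the final claim, the weights of the output are values $\pm\partial f(t)$, which are integers of magnitude at most $s$. Replace a rule of weight $w>0$ by $w$ copies of its indicator. Replace a rule of weight $w<0$ by $|w|$ copies of the complement of its indicator. The number of trees voting $1$ is now $f$ plus a fixed integer. Adding constant trees moves the threshold to a majority. ∎

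### 6.5 Learning consequence for real features: Proof of Theorem 1

**The algorithm.** Draw $q$ examples, with $q$ chosen below. Let $\iota_i(v)$ be the $v$th smallest of their $i$th coordinates, counted with multiplicity. The map $\iota:[q]^n\to\mathbb R^n$ is monotone in each coordinate. So $f\circ\iota$ is a sum of at most $s$ rules, and we can query it.

Let $r_i(x)$ be the least $v$ with $x_i\le\iota_i(v)$, or $q$ if there is none. Then $\iota(r(x))=x$ for every example $x$.

Let $X$ be the image of the sample under $r$. Apply Lemma 6.3 to $f\circ\iota$, adding returned points to $X$, until it returns a hypothesis $h_0$. This takes at most $ns+1$ rounds. Output $h=h_0\circ r$, which agrees with $f$ on the sample.

**Size.** The function $h_0$ has at most $S=O(s^\alpha)$ rules. Since $\nu(h_0)\le s+2$, Theorem 3(b) writes it with at most $2(s+2)^{1+\eta}$ trees. For $v<q$, the test $r_i(x)\le v$ is the test $x_i\le\iota_i(v)$. Both representations therefore transfer to $h$.

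**Error.** The set $\{x:h(x)\ne f(x)\}$ is the support of a sum of at most $K=s+\lfloor S\rfloor$ rules. We bound the VC dimension of such supports.

On $k$ points, $K$ boxes induce at most $(k+1)^{2nK}$ membership patterns. Fix one pattern, so that each point corresponds to a vector in $\{0,1\}^K$. The points where a weighted sum vanishes are exactly those whose vectors lie in the span of some set of at most $K$ of these vectors. This leaves at most $(k+1)^K$ possibilities.

The VC dimension is therefore $O(nK\log(nK))$. By [BEHW89], a sample of size $q=\mathrm{poly}(n,s,1/\varepsilon)$ ensures error at most $\varepsilon$ w.h.p. ∎

## 7 Hardness without subtraction

### 7.1 The target and the hard distribution

Fix sets $S_1,\dots,S_N$ whose union is $[M]$. Our target combines a tournament, as in the sink function of [CMS20], with pointers, as in [GPW18]. It has two kinds of variables.

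- For each pair $\{u,v\}\subseteq[N]$, one bit names $u$ or $v$ as the *winner*. This bit *mentions* $u$ and $v$.
- For each $v\in[N]$, there is a *pointer* of $b=\lceil\log_2M\rceil+4$ bits. These bits mention $v$.

Let $n=\binom N2+Nb$, and give the elements of $[M]$ distinct $b$-bit names. For $e\in[M]$, let $T_e$ be the conjunction stating that

1. $u$ beats $v$ whenever $e\in S_u$ and $e\notin S_v$, and
2. the pointer of every set containing $e$ names $e$.

Every variable of $T_e$ mentions a set that contains $e$.

Define $g(x)=1$ if and only if no $T_e$ holds at $x$. The distribution $\mathcal D$ returns a uniform input with probability $1/2$. Otherwise it chooses $e\in[M]$ uniformly and returns a uniform input satisfying $T_e$. We can evaluate $g$ and sample $\mathcal D$ efficiently without knowing a cover.

**Claim 7.1.**

- *Yes case: if there is a cover with at most $K$ sets, then $g$ has a decision tree with at most $2^{K+4}M(n+1)$ leaves.*
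- *No case: if there is no cover with at most $K'$ sets, then every DNF with at most $2^{K'/2}/8$ terms has error at least $1/(8M)$ for $g$ under $\mathcal D$.*

*Proof of the Yes case.* The tree goes through the sets of the cover in order, playing each against the current champion. It reads the pointer of the final champion. If that pointer names an element $e$, the tree checks $T_e$. It outputs $0$ exactly when this check succeeds.

Suppose some $T_e$ holds. A set containing $e$ eventually enters the tournament, and from then on the champion always contains $e$. Its pointer names $e$, so the tree outputs $0$. If no $T_e$ holds, the tree outputs $1$.

The three stages have at most $2^{K-1}$, $32M$, and $n+1$ outcomes respectively. ∎

*Proof of the No case.* Suppose such a DNF $\Phi$ has error less than $1/(8M)$. Under the uniform distribution, its error is less than $1/4$, and $\Pr[g=0]\le M2^{-b}\le1/16$. So $\Phi$ accepts a uniform input with probability more than $11/16$.

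The terms with more than $K'/2$ variables account for probability at most $1/8$. The remaining terms thus accept with probability more than $1/2$.

Each remaining term mentions at most $K'$ sets. Assign it to an element $e$ that these sets do not cover, and let $\Phi_e$ be the disjunction of the terms assigned to $e$. Then $\Phi_e$ and $T_e$ share no variables, so conditioning a uniform input on $T_e$ does not change $\Pr[\Phi_e=1]$. Since $g=0$ on $T_e$, the error of $\Phi$ under $\mathcal D$ is at least
$$\frac1{2M}\sum_{e}\Pr_{\text{uniform}}[\Phi_e=1]>\frac1{4M},$$
a contradiction. ∎

### 7.2 Proof of Theorem 2

The support of a nonnegative forest is a DNF of no more terms than the forest has leaves. For a Boolean target, this DNF is correct wherever the forest is. It therefore suffices to consider DNF learners.

**The reduction.** Take a gap instance of set cover with $N_0$ sets, $M_0$ elements, parameter $k$, and a constant gap $C$ chosen below. We may assume that every element lies in some set. Put
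$$P=2^k(N_0+M_0),\qquad r=\lfloor(\log_2P)/k\rfloor,\qquad K=rk,$$
so that $\frac12\log_2P\le K\le\log_2P$. Build $g$ and $\mathcal D$ from the disjoint union of $r$ copies of the instance. Its minimum cover has size at most $K$ in the Yes case and more than $CK$ in the No case.

Set $s=2^{K+4}M(n+1)$ and $\varepsilon=1/(16M)$. The quantities $n$, $s$, and $1/\varepsilon$ are bounded by fixed powers of $P$. The learner's time bound is therefore at most $P^c$, where $c$ depends only on the learner. Choose $C=4(c+3)$.

Run the learner for $P^c$ steps, answering its queries with $g$ and drawing its examples from $\mathcal D$. If it returns a DNF, estimate the error of that DNF to within $1/(64M)$ by sampling. Accept exactly when a DNF is returned and the estimate is at most $3/(32M)$.

**Correctness.** In the Yes case, $g$ has a tree with at most $s$ leaves. The learner then achieves error at most $1/(16M)$ with its promised success probability, and we accept.

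In the No case, any returned DNF has at most $P^c\le P^{C/4}/8\le2^{CK/2}/8$ terms. By Claim 7.1 its error is at least $1/(8M)$, and we reject w.h.p.

**Runtime.** The reduction takes time $P^{O(1)}=2^{O(k)}(N_0+M_0)^{O(1)}$. This is a randomized fixed-parameter algorithm for a problem that is W[1]-hard by [CL19]. ∎
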